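\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[round]{natbib}

\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\Bs}{\mathcal B_\pi^\star}
\newcommand{\Cal}{\mathrm{Cal}_2}
\newcommand{\KL}{D_\nu^{\rm KL}}
\newcommand{\score}{\widehat w_\pi}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\title{A Level-Set Proof of Finite-Sample Bellman Calibration\\
for Marginalized Importance Weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Isotonic Bellman calibration adjusts an estimated occupancy ratio by a monotone
map so that the resulting weights balance the adjoint Bellman equation on a
calibration sample. Van der Laan and Kallus proved that its population
calibration error is of order $N^{-1/3}$, up to logarithms and an observable
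iteration error. Their proof rests on the metric entropy of monotone functions,
localized chaining, and Talagrand's inequality. We give a short,
self-contained proof that uses none of these tools. We test the balance
equation on one level set of the calibration residual at a time. Such a set is
a union of intervals, so a binomial tail bound and a union bound control its
probability. Integrating over the level finishes the proof, because the number
of intervals integrates to the variation of the residual. Under the original
assumptions, we obtain the original bound at every sample size and with a
prefactor of lower polynomial degree. The same lemmas give a direct proof of
the accompanying KL oracle inequality, without its lower-tail condition.
\end{abstract}

\section{Introduction}

In offline reinforcement learning, the discounted occupancy ratio converts
averages over logged state--action pairs into averages under a target policy
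\citep{liu2018,nachum2019}. The ratio is the fixed point of an adjoint Bellman
operator. An estimate is Bellman calibrated if it solves the fixed-point
equation on average over each set on which it is constant.
\citet{vdlk2026cal} introduced this notion for occupancy ratios, together with
an isotonic post-processing method that aims to attain it. Their main result,
Theorem~5.1 of that paper, bounds the $L^2$ calibration error of the method in
finite samples.

The method balances the empirical Bellman equation exactly, and the task is to
transfer this balance to the population. The original proof uses the
calibration residual itself as a test function. The residual depends on the
data, so the proof needs localized uniform bounds over four classes built from
functions of bounded variation and their products. It obtains them from the
bracketing entropy theorem for monotone functions, a localized Dudley bound,
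symmetrization, Bousquet's form of Talagrand's inequality, and peeling. It
then converts norms under the initial and successor laws into the offline norm
and solves a quadratic inequality.

We use indicators as test functions. Where the residual exceeds $t$, the
population imbalance is at least $t$ times the probability $p$ of that set.
The sampling error on the same set is proportional to $\sqrt p$. Comparing the
two bounds $p$, and these bounds for all $t$ control the $L^2$ norm of the
residual. The only random quantities to be estimated are numbers of
observations in unions of rectangles.

\medskip
\noindent\textbf{Contributions.}
This approach has two consequences.
\begin{enumerate}[leftmargin=1.5em,topsep=0.2em,itemsep=0.25em]
\item We give an \textbf{elementary proof of the finite-sample calibration
theorem} at full strength (Theorem~\ref{thm:cal}). Its tools are the
inequalities of Markov, Jensen, and Cauchy--Schwarz. The bound holds for every
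sample size. For large samples, the degree of its polynomial prefactor drops
from eight to one.

\item As a by-product, we give a \textbf{direct proof of the KL oracle
inequality} (Theorem~\ref{thm:kl}), which was previously deduced from a general
theorem based on local Rademacher complexities. The calibration theorem does
not depend on this part.
\end{enumerate}

\subsection{Related work}

\paragraph{Bellman calibration and fitted ratio estimation.}
The estimator, the assumptions, and the form of both guarantees are due to
\citet{vdlk2026cal}. From their proof we keep two short steps, which we prove
again: the empirical balance identity, and the truncation of the calibration
function by means of its exponential tail. Their algorithm is an instance of
fitted occupancy-ratio evaluation (\textsc{FORE}; \citealp{vdlk2026fore}),
which is also the source of the KL contraction and the one-step recursion
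behind Theorem~\ref{thm:kl}. \citet{morimura2026} analyzes a histogram version
of Bellman calibration for value functions, using covering numbers.

\paragraph{Isotonic calibration.}
The entropy-based route to the $N^{-1/3}$ calibration rate appears in
\citet{vdl2023} and continues to be used, for example by \citet{vdlvdl2026}.
The closest elementary analysis we know is that of \citet{rossellini2026}, for
binary outcomes. They sum an interval deviation bound over the fitted blocks
and bound the number of blocks. This gives $L^1$ calibration error of order
$N^{-1/6}$, up to logarithms, with no variation assumption. We group the
blocks by the size of the residual, so their total number never enters. This
is how the variation assumption yields $N^{-1/3}$ in $L^2$.

\paragraph{Level sets and relative deviations.}
Reducing an empirical process over functions to one over their level sets is a
known device; see \citet{baraud2016} for VC-major classes and \citet{han2021}
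for isotonic regression. That variation equals the integrated number of level
crossings goes back to \citet{banach1925}. Our deviation bound for sets is a
special case of the relative deviation inequalities of \citet{vc1974} and
\citet{anthony1993}. We prove it directly, from a square-root binomial bound of
the type given by \citet{okamoto1959} and the sample-compression argument of
\citet{littlestone1986}. What we add is the observation that the balance
identity can be applied to each level set of the residual separately. It then
gives a tail bound for the residual, and no localization argument is needed.

\section{Occupancy ratios and Bellman calibration}

Let $\nu$ be the offline law of a state--action pair $X\in\mathcal X$. The
target policy $\pi$ determines an initial law $\mu_{0,\pi}$ and a Markov kernel
$P_\pi$ on $\mathcal X$. Let $X_0\sim\mu_{0,\pi}$ and
$X^+\mid X\sim P_\pi(\cdot\mid X)$, and fix a discount $\gamma\in[0,1)$. When
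the densities exist, the adjoint Bellman operator is
\[
  \Bs\omega
  =(1-\gamma)\frac{d\mu_{0,\pi}}{d\nu}
  +\gamma\frac{d\{(\omega\nu)P_\pi\}}{d\nu}.
\]
The occupancy ratio $w_\pi$ is the $\nu$-density of
$(1-\gamma)\sum_{t\ge0}\gamma^t\mu_{0,\pi}P_\pi^t$, and $\Bs w_\pi=w_\pi$.
Writing $\|\cdot\|_2$ for the norm of $L^2(\nu)$, the calibration function and
calibration error of a weight $\omega$ are
\[
  \Gamma_\omega(t)=\E_\nu[(\Bs\omega)(X)\mid\omega(X)=t],
  \qquad
  \Cal(\omega)=\|\omega-\Gamma_\omega\circ\omega\|_2 .
\]

The calibration data are i.i.d.\ copies $(X_i,X_i^+)_{i\le n}$ of $(X,X^+)$
and an independent i.i.d.\ sample $(X_{0,j})_{j\le m}$ from $\mu_{0,\pi}$. Put
$N=n\wedge m$, $P_nf=n^{-1}\sum_if(X_i)$, and $\|f\|_{n,2}^2=P_nf^2$. For a
weight $\omega\ge0$, the two sides of the Bellman equation define measures
$a_\omega$ and $b_\omega$, each with an empirical version:
\begin{align*}
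  a_\omega(f)&=\E_\nu[\omega f],
  &
  b_\omega(f)&=\E_\nu[(\Bs\omega)f]
   =(1-\gamma)\E f(X_0)+\gamma\E[\omega(X)f(X^+)],\\
  \widehat a_\omega(f)&=P_n[\omega f],
  &
  \widehat b_\omega(f)&=\frac{1-\gamma}{m}\sum_{j=1}^mf(X_{0,j})
   +\frac\gamma n\sum_{i=1}^n\omega(X_i)f(X_i^+).
\end{align*}
We write $a_\omega(A)$ for $a_\omega(\one_A)$, and similarly for the others.
Population expectations hold any fitted function fixed.

\section{The fitted isotonic recursion}
\label{sec:algorithm}

Let $\score:\mathcal X\to\mathbb R$ be an initial estimate, which we call the
\emph{score}. It is fitted on separate training data, and all probabilities
are conditional on those data. Let $t_1<\dots<t_J$ be the distinct values of
$\score(X_i)$, and let $t_0=-\infty$. The \emph{cells} are the preimages under
$\score$ of $(t_{j-1},t_j]$, $j<J$, and of $(t_{J-1},\infty)$. A \emph{step
function} $f$ is a function with constant values $f_1,\dots,f_J$ on the
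successive cells.

The procedure of \citet{vdlk2026cal} starts from
$\widehat\omega^{(0)}\equiv1$ and computes
\begin{equation}
\label{eq:update}
  \widehat h_{k+1}\in\operatorname*{arg\,min}_h
  \bigl\{\log P_ne^h-\widehat b_{\widehat\omega^{(k)}}(h)\bigr\},
  \qquad
  \widehat\omega^{(k+1)}
  =\frac{e^{\widehat h_{k+1}}}{P_ne^{\widehat h_{k+1}}},
\end{equation}
where $h$ ranges over nondecreasing step functions. Zero weights are allowed:
$h$ may equal $-\infty$ on some but not all cells, with $0\cdot\infty=0$. The
recursion stops at an index $K\ge1$, which may depend on the data.

Almost surely, every cell has positive $\nu$-mass. Indeed, if $F$ is the
distribution function of the score, the quantile representation shows that
almost surely $F(s)<F(t_j)$ for every $j$ and every $s<t_j$. Bounds on step
functions that hold $\nu$-almost everywhere therefore hold everywhere.

\section{Finite-sample guarantees}

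\subsection{Calibration error}

Fix $A_{\rm env}>0$ and let $M_N=1\vee A_{\rm env}\log(eN)$. A \emph{monotone
weight} is a nonnegative, nondecreasing function of the score. Let
$\mathcal W_N$ consist of the monotone weights with $\omega\le M_N$ and
$1/2\le\E_\nu\omega\le2$, and let
$\|y\|_{\psi_1}=\inf\{s>0:\E_\nu e^{|y|/s}\le2\}$. The following conditions
are those of \citet{vdlk2026cal}; the finite constants $K_0,K_+>0$ and
$V_{\rm cal}\ge0$ do not depend on $N$.

\begin{enumerate}[label=\textbf{A\arabic*},ref=A\arabic*,leftmargin=2.2em]
\item\label{A1}\textit{Coverage and smoothing.}
$\|d\mu_{0,\pi}/d\nu\|_{\psi_1}\le K_0$, and
$\|d\{(\omega\nu)P_\pi\}/d\nu\|_{\psi_1}\le K_+$ for all $N$ and all
$\omega\in\mathcal W_N$.

\item\label{A2}\textit{Bounded iterates.}
Almost surely, $\widehat\omega^{(k)}\le M_N$ $\nu$-almost everywhere for
$0\le k\le K$.

\item\label{A3}\textit{Bounded variation.}
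Almost surely, the total variation of
$\Gamma_{\widehat\omega^{(K)}}\wedge M_N$ is at most $V_{\rm cal}\vee M_N$.
\end{enumerate}
Put $K_{\rm sm}=(1-\gamma)K_0+\gamma K_+$. By Condition~\ref{A1} and the
triangle inequality,
\begin{equation}
\label{eq:psi}
  \|\Bs\omega\|_{\psi_1}\le K_{\rm sm}
  \qquad\text{for all }\omega\in\mathcal W_N,\text{ including }\omega\equiv1.
\end{equation}
Below, $C$ and $C'$ denote universal constants.

\begin{theorem}[Finite-sample calibration]
\label{thm:cal}
Let Conditions~\ref{A1}--\ref{A3} hold with $A_{\rm env}>2K_{\rm sm}/3$. For
every $N\ge1$ and $\delta\in(0,1)$, with probability at least $1-\delta$,
\[
  \Cal(\widehat\omega^{(K)})
  \le\kappa_N\sqrt{\log(eN)}
  \left\{N^{-1/3}+\sqrt{\frac{\log(1/\delta)}N}
  +\|\widehat\omega^{(K)}-\widehat\omega^{(K-1)}\|_{n,2}\right\},
\]
where $\kappa_N=C(M_N^{5/2}+V_{\rm cal})$. If $N\ge C'M_N\log(eN/\delta)$, one
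may take $\kappa_N=C(M_N+V_{\rm cal})$.
\end{theorem}

Theorem~5.1 of \citet{vdlk2026cal} asserts the same inequality for
sufficiently large $N$, with prefactor $C(1+K_0+K_++V_{\rm cal}+M_N)^8$. It is
therefore contained in Theorem~\ref{thm:cal}.

The proof is in Appendices~\ref{app:lemmas} and~\ref{app:cal}. To see where
the rate comes from, ignore envelopes, logarithms, and the iteration error.
Suppose the residual exceeds $t$ on a set of probability $p(t)$ made of
$\ell(t)$ score intervals. The empirical imbalance on this set is zero, the
population imbalance is at least $tp(t)$, and the two differ by about
$\sqrt{p(t)\ell(t)/N}$. Hence $t^2p(t)\lesssim\ell(t)/N$. Since
$\int\ell(t)\,dt$ is at most the variation $V$ of the residual, for any
$\rho>0$,
\[
  \int_0^\infty 2tp(t)\,dt
  \lesssim\rho^2+\int_\rho^\infty\frac{\ell(t)}{Nt}\,dt
  \le\rho^2+\frac V{N\rho}.
\]
The choice $\rho=N^{-1/3}$ gives squared error of order $N^{-2/3}$.

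\subsection{KL regret}

For their accuracy guarantee, \citet{vdlk2026cal} fix
$\varepsilon_{\rm b}\in(0,1]$ and add the constraint
$\varepsilon_{\rm b}\le e^h\le M_N$ to \eqref{eq:update}. Call the resulting
iterates $\widehat\omega_{\rm KL}^{(k)}$. Let
\[
  \varphi(x,y)=x\log(x/y)-x+y,
  \qquad
  \KL(f\|g)=\E_\nu\varphi(f,g),
  \qquad
  \varepsilon_{{\rm iso},N}=\inf_v\KL(v\|w_\pi),
\]
where $v=e^h/\E_\nu e^h$ and $h$ ranges over the constrained class.

\begin{theorem}[KL oracle inequality]
\label{thm:kl}
Let Condition~\ref{A1} hold, let $w_\pi>0$ $\nu$-almost everywhere, and put
$R=M_N/\varepsilon_{\rm b}$. For every $N\ge1$ and $\delta\in(0,1)$, with
probability at least $1-\delta$, for all $K$,
\begin{align*}
  \KL(\widehat\omega_{\rm KL}^{(K)}\|w_\pi)
  \le{}&\Bigl(\frac{1+\gamma}2\Bigr)^K\KL(1\|w_\pi)
  +\frac{6R^2}{1-\gamma}\,\varepsilon_{{\rm iso},N}\\
  &+\frac{C(1+K_{\rm sm})R^3}{(1-\gamma)^2}\log^2(eN)
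  \left\{N^{-2/3}+\frac{\log(1/\delta)}N\right\}.
\end{align*}
\end{theorem}

This contains Theorem~5.2 of \citet{vdlk2026cal} and makes its exponents
explicit. That theorem also assumes a polynomial bound on the lower tail of
$w_\pi$ and smoothing over an enlarged class of weights. The proof in
Appendix~\ref{app:kl} needs neither, and it uses Condition~\ref{A1} only at
$\omega\equiv1$.

\section{Conclusion}

An isotonic Bellman update is balanced on every union of its fitted blocks.
Applying this fact to the level sets of the residual reduces the calibration
theorem to binomial concentration. The union bound costs a logarithm that
chaining can avoid in uniformly bounded problems. Here nothing is lost,
because the original bound already contains that factor. We have kept
Condition~\ref{A3}, and our argument does not decide whether the $N^{-1/3}$
rate holds without it.

\begin{thebibliography}{99}

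\bibitem[Anthony and Shawe-Taylor(1993)]{anthony1993}
M.~Anthony and J.~Shawe-Taylor.
A result of Vapnik with applications.
\emph{Discrete Applied Mathematics}, 47:207--217, 1993.

\bibitem[Banach(1925)]{banach1925}
S.~Banach.
Sur les lignes rectifiables et les surfaces dont l'aire est finie.
\emph{Fundamenta Mathematicae}, 7:225--236, 1925.

\bibitem[Baraud(2016)]{baraud2016}
Y.~Baraud.
Bounding the expectation of the supremum of an empirical process over a (weak)
VC-major class.
\emph{Electronic Journal of Statistics}, 10, 2016. arXiv:1411.5571.

\bibitem[Han(2021)]{han2021}
Q.~Han.
Set structured global empirical risk minimizers are rate optimal in general
dimensions.
\emph{Annals of Statistics}, 49, 2021. arXiv:1905.12823.

\bibitem[Littlestone and Warmuth(1986)]{littlestone1986}
N.~Littlestone and M.~K. Warmuth.
Relating data compression and learnability.
Technical report, University of California, Santa Cruz, 1986.

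\bibitem[Liu et~al.(2018)]{liu2018}
Q.~Liu, L.~Li, Z.~Tang, and D.~Zhou.
Breaking the curse of horizon: Infinite-horizon off-policy estimation.
In \emph{NeurIPS}, 2018.

\bibitem[Morimura(2026)]{morimura2026}
T.~Morimura.
Error-guided Bellman calibration for semi-offline value estimation.
arXiv:2611.36021, 2026.

\bibitem[Nachum et~al.(2019)]{nachum2019}
O.~Nachum, Y.~Chow, B.~Dai, and L.~Li.
DualDICE: Behavior-agnostic estimation of discounted stationary distribution
corrections.
In \emph{NeurIPS}, 2019.

\bibitem[Okamoto(1959)]{okamoto1959}
M.~Okamoto.
Some inequalities relating to the partial sum of binomial probabilities.
\emph{Annals of the Institute of Statistical Mathematics}, 10:29--35, 1959.

\bibitem[Rossellini et~al.(2026)]{rossellini2026}
R.~Rossellini, R.~F. Barber, Z.~Ren, and J.~A. Soloff.
An analysis of binary isotonic regression: degrees of freedom and implications
for calibration.
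arXiv:2607.27301, 2026.

\bibitem[van der Laan and Kallus(2026a)]{vdlk2026cal}
L.~van der Laan and N.~Kallus.
Bellman calibration for marginalized importance weighting in offline
reinforcement learning.
arXiv:2608.24858, 2026a.

\bibitem[van der Laan and Kallus(2026b)]{vdlk2026fore}
L.~van der Laan and N.~Kallus.
Fitted occupancy-ratio evaluation without Bellman completeness.
arXiv:2607.05375, 2026b.

\bibitem[van der Laan et~al.(2023)]{vdl2023}
L.~van der Laan, E.~Ulloa-P\'erez, M.~Carone, and A.~Luedtke.
Causal isotonic calibration for heterogeneous treatment effects.
In \emph{ICML}, 2023.

\bibitem[van der Laan and van der Laan(2026)]{vdlvdl2026}
L.~van der Laan and M.~van der Laan.
Calibeating prediction-powered inference.
arXiv:2604.21260, 2026.

\bibitem[Vapnik and Chervonenkis(1974)]{vc1974}
V.~N. Vapnik and A.~Ya. Chervonenkis.
\emph{Theory of Pattern Recognition} (in Russian). Nauka, Moscow, 1974.

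\end{thebibliography}

\appendix

\section{Proofs of the finite-sample guarantees}

\subsection{Notation and auxiliary lemmas}
\label{app:lemmas}

The symbol $\lesssim$ hides only universal constants. Put
\[
  L=\log(eN),\qquad u=\log(1/\delta),\qquad\rho=N^{-1/3},\qquad
  \eta_\ell=\sqrt{C_0(\ell L+u)/N},
\]
where $C_0$ is the universal constant of Lemma~\ref{lem:dev}. Note that
$L/N\le3\rho^2$. An \emph{$\ell$-set} is the preimage under $\score$ of a union
of at most $\ell$ intervals.

\begin{lemma}[Empirical balance]
\label{lem:balance}
Let $\omega^-$ and $\omega$ be consecutive iterates of \eqref{eq:update}. If
$A$ is a union of blocks $\{\omega=c\}$, then
$\widehat a_\omega(A)=\widehat b_{\omega^-}(A)$.
\end{lemma}

\begin{proof}
It suffices to treat one block. If $c>0$, adding $s\one_A$ to the minimizer
preserves monotonicity for small $|s|$. The derivative of the objective at
$s=0$ must vanish, and it equals
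$\widehat a_\omega(A)-\widehat b_{\omega^-}(A)$. If $c=0$, then
$\widehat a_\omega(A)=0$, and $\widehat b_{\omega^-}(A)=0$ because the
objective would otherwise be $+\infty$.
\end{proof}

\begin{lemma}[Truncation]
\label{lem:tail}
If $y\ge0$, $G>0$, and $\|y\|_{\psi_1}\le3G/(2L)$, then
$\|(y-G)_+\|_2\le3G\rho$, and $\E_\nu[y\one_A]\le G\{\nu(A)+3\rho^2\}$ for
every measurable $A$.
\end{lemma}

\begin{proof}
Let $\sigma=3G/(2L)\le3G/2$. Markov's inequality gives
$\nu(y>G+s)\le2\rho^2e^{-s/\sigma}$ for $s\ge0$. Integrating,
$\E_\nu(y-G)_+^2\le4\sigma^2\rho^2$ and $\E_\nu(y-G)_+\le2\sigma\rho^2$.
Finally, $y\one_A\le G\one_A+(y-G)_+$.
\end{proof}

\begin{lemma}[Square-root deviations on unions of intervals]
\label{lem:dev}
There is a universal $C_0$ such that, with probability at least $1-\delta$,
\[
  \Bigl|\sqrt{\widehat a_\omega(A)}-\sqrt{a_\omega(A)}\Bigr|\le\sqrt B\,\eta_\ell,
  \qquad
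  \Bigl|\sqrt{\widehat b_\omega(A)}-\sqrt{b_\omega(A)}\Bigr|\le\sqrt B\,\eta_\ell
\]
for all $\ell\ge0$, all $\ell$-sets $A$, all $B\ge1$, and all monotone weights
$\omega\le B$.
\end{lemma}

\begin{proof}
\emph{One count.} If $W$ is binomial with mean $\mu$, then for $x>0$,
\begin{equation}
\label{eq:binomial}
  \Pr\bigl(|\sqrt W-\sqrt\mu|>x\bigr)\le2e^{-x^2}.
\end{equation}
To bound either tail, put $\sqrt w=\sqrt\mu\pm x$. We may assume that this
number and $\mu$ are positive, since otherwise the tail has probability zero.
Let $\lambda=\sqrt{w/\mu}$. We have $\E\lambda^W\le e^{\mu(\lambda-1)}$ and
$\log\lambda\ge1-1/\lambda$, so Markov's inequality bounds the tail by
$\exp\{\mu(\lambda-1)-w(1-1/\lambda)\}=e^{-x^2}$.

\emph{All counts.} Let $\widehat Q$ be the empirical law of $n'\ge N$
independent draws from a law $Q$ on $\mathbb R^2$. We claim that, with
probability at least $1-\delta/3$,
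\begin{equation}
\label{eq:rectangles}
  \Bigl|\sqrt{\widehat Q(U)}-\sqrt{Q(U)}\Bigr|\le\eta_\ell
  \quad\text{for all $\ell\ge1$ and }U=T_0\times(T_1\cup\dots\cup T_\ell),
\end{equation}
where the $T_j$ are intervals. Shrink each $T_j$ to the closed interval spanned
by the sample coordinates in it, or enlarge each to the open interval between
the nearest sample coordinates on either side ($\pm\infty$ if there is none).
Empty intervals stay empty. This sandwiches $U$ between two sets that contain
the same sample points as $U$, so it suffices to treat sets of these two
types. Each is specified by its type and $d=2\ell+2$ endpoint labels from
$\{1,\dots,n',\pm\infty\}$.

Fix a type and a list of labels, and condition on the at most $d$ observations
named in the list. The set $U$ is now fixed. Replacing the named observations
by fresh draws turns the count $n'\widehat Q(U)$ into a
$\mathrm{Bin}(n',Q(U))$ variable and changes its square root by at most
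$\sqrt d$. By \eqref{eq:binomial}, the left side of \eqref{eq:rectangles}
exceeds $(\sqrt d+x)/\sqrt{n'}$ with probability at most $2e^{-x^2}$. Take
\[
  x^2=d\log(n'+2)+\log(12\cdot2^\ell/\delta).
\]
Summed over the $2(n'+2)^d$ choices and over $\ell\ge1$, the failure
probability is at most $\delta/3$. Since $\log(en')/n'\le L/N$, we have
$(\sqrt d+x)^2/n'\lesssim(\ell L+u)/N$, which proves \eqref{eq:rectangles}.

\emph{Weights.} Apply \eqref{eq:rectangles} to the scores of the three samples
of pairs $(X_i,X_i)$, $(X_i,X_i^+)$, and $(X_{0,j},X_{0,j})$. The case $\ell=0$
of the lemma is trivial. By Cauchy--Schwarz, the function
$H(x,y)=(\sqrt x-\sqrt y)^2$ satisfies $H(\int f,\int g)\le\int H(f,g)$ for
nonnegative integrable $f,g$ and any measure. Now
\[
  \omega(x)\one_A(x')=\int_0^B\one\{\omega(x)>s,\ x'\in A\}\,ds,
\]
and each event in the integrand has the form in \eqref{eq:rectangles}, because
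$\omega$ is monotone. Hence
$H\{\widehat a_\omega(A),a_\omega(A)\}\le B\eta_\ell^2$ and
$H\{\widehat b_\omega(A),b_\omega(A)\}
\le(1-\gamma)\eta_\ell^2+\gamma B\eta_\ell^2\le B\eta_\ell^2$.
\end{proof}

\begin{lemma}[Level crossings]
\label{lem:levels}
Let $f$ be a step function with $\sum_{j=1}^J|f_j-f_{j-1}|\le V$, where
$f_0=0$. There are integers $\ell(t)$, $t>0$, such that $\{f>t\}$ and
$\{f<-t\}$ are $\ell(t)$-sets and $\int_0^\infty\ell(t)\,dt\le V$. Moreover,
for every $B>0$,
\begin{equation}
\label{eq:integrals}
  \int_0^B\frac{dt}{t+B\rho}\le L,
  \qquad
  \int_0^B\frac{\eta_{\ell(t)}^2}{t+B\rho}\,dt
  \le C_0L\Bigl(\frac VB\rho^2+\frac uN\Bigr).
\end{equation}
\end{lemma}

\begin{proof}
A maximal run of cells in either set starts at an index $j$ with
$f_{j-1}\le t<f_j$ or $-f_{j-1}\le t<-f_j$. Let $\ell(t)$ count these indices.
Index $j$ is counted for a set of $t$ of length at most $|f_j-f_{j-1}|$, so
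$\int\ell\le V$. The first integral in \eqref{eq:integrals} equals
$\log(1+1/\rho)\le L$. The second is then at most
$(C_0/N)\{LV/(B\rho)+uL\}$, and $1/(N\rho)=\rho^2$.
\end{proof}

\subsection{Proof of the calibration theorem}
\label{app:cal}

\begin{proof}[Proof of Theorem~\ref{thm:cal}]
Work on the event of Lemma~\ref{lem:dev}, and write
\[
  M=M_N,\quad\omega=\widehat\omega^{(K)},\quad
  \omega^-=\widehat\omega^{(K-1)},\quad
  \Delta=\|\omega-\omega^-\|_{n,2},\quad
  \Gamma=\Gamma_\omega\circ\omega .
\]
Since $K_{\rm sm}<3A_{\rm env}/2\le3M/(2L)$, inequality \eqref{eq:psi} shows
that Lemma~\ref{lem:tail} applies with $G=M$ to the Bellman image of every
weight in $\mathcal W_N$.

Suppose first that $N\ge16C_0M\log(eN/\delta)$, that is,
$\sqrt M\eta_1\le1/4$. Since $\widehat a_\omega(\mathcal X)=1$,
Lemma~\ref{lem:dev} gives $|\sqrt{\E_\nu\omega}-1|\le1/4$, so
$\omega\in\mathcal W_N$. Define the residual $r=\omega-(\Gamma\wedge M)$. By
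conditional Jensen and Lemma~\ref{lem:tail},
\begin{equation}
\label{eq:truncate}
  \Cal(\omega)\le\|r\|_2+\|(\Bs\omega-M)_+\|_2\le\|r\|_2+3M\rho .
\end{equation}
The residual is a step function with $|r|\le M$. Because $\omega$ is
nondecreasing, Conditions~\ref{A2} and~\ref{A3} show that
Lemma~\ref{lem:levels} applies to $r$ with $V=3M+V_{\rm cal}$.

\emph{One level set.} Fix $t\in(0,M)$, let $A$ be $\{r>t\}$ or $\{r<-t\}$, and
put
\[
  p=\nu(A),\qquad\eta=\eta_{\ell(t)},\qquad z=\sqrt p+2\rho+\eta .
\]
On $\{r>t\}$ we have $\Gamma\wedge M<M$, so $\omega-\Gamma=r>t$. On $\{r<-t\}$
we have $\omega-\Gamma\le r<-t$. Since $A$ is a union of blocks of $\omega$,
the tower property and Lemma~\ref{lem:balance} give
\begin{equation}
\label{eq:three}
  tp\le|a_\omega(A)-b_\omega(A)|
  \le|a_\omega(A)-\widehat a_\omega(A)|
   +|\widehat b_{\omega^-}(A)-\widehat b_\omega(A)|
   +|\widehat b_\omega(A)-b_\omega(A)| .
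\end{equation}
By $\omega\le M$ and Lemma~\ref{lem:tail}, each of $a_\omega(A)$,
$b_\omega(A)$, and $b_1(A)$ is at most $M(p+3\rho^2)$, where $b_1$ corresponds
to the constant weight $1$. By Lemma~\ref{lem:dev}, these three numbers and
their empirical versions are all at most $Mz^2$. Factoring a difference of
squares and using Lemma~\ref{lem:dev} again, the first and third terms on the
right of \eqref{eq:three} are each at most $2M\eta z$. By Cauchy--Schwarz, the
middle term satisfies
\[
  \Bigl|\frac\gamma n\sum_{i=1}^n(\omega-\omega^-)(X_i)\one_A(X_i^+)\Bigr|
  \le\Delta\sqrt{\widehat b_1(A)}\le\sqrt M\Delta z .
\]
Thus $tp\le(4M\eta+\sqrt M\Delta)z$. If $\sqrt p\ge2\rho+\eta$, then
$z\le2\sqrt p$ and $t\sqrt p\le8M\eta+2\sqrt M\Delta$. Otherwise
$t\sqrt p\le M(2\rho+\eta)$. In both cases,
\begin{equation}
\label{eq:weak}
  (t+M\rho)\sqrt p\le8M\eta_{\ell(t)}+3M\rho+2\sqrt M\Delta .
\end{equation}

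\emph{All level sets.} Square \eqref{eq:weak} and integrate, using
\eqref{eq:integrals} with $B=M$:
\begin{align*}
  \|r\|_2^2=\int_0^M2t\,\nu(|r|>t)\,dt
  &\lesssim\int_0^M
   \frac{M^2\eta_{\ell(t)}^2+M^2\rho^2+M\Delta^2}{t+M\rho}\,dt\\
  &\lesssim L\Bigl\{M(M+V_{\rm cal})\rho^2+M^2\frac uN+M\Delta^2\Bigr\}.
\end{align*}
With \eqref{eq:truncate}, this proves the theorem with
$\kappa_N=C(M+V_{\rm cal})$.

\emph{Small samples.} If instead $\sqrt M\eta_1>1/4$, use
$\Bs\omega\le M\Bs1$ and the bound $\|\Bs1\|_2\le4M$ from
Lemma~\ref{lem:tail}. Then
\[
  \Cal(\omega)\le\|\omega\|_2+\|\Bs\omega\|_2\le5M^2\le20M^{5/2}\eta_1
  \lesssim M^{5/2}\bigl(\rho+\sqrt{u/N}\bigr).\qedhere
\]
\end{proof}

\subsection{Proof of the KL oracle inequality}
\label{app:kl}

\begin{proof}[Proof of Theorem~\ref{thm:kl}]
Work on the event of Lemma~\ref{lem:dev}. Write $w=w_\pi$,
$D(g)=\KL(g\|w)$, and $s=(\rho^2+u/N)^{1/2}$. Let $\omega^-$ and $\omega$ be
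consecutive constrained iterates, and let $v=e^h/\E_\nu e^h$ for any feasible
$h$. All three weights take values in $[1/R,R]$. We may assume $D(1)<\infty$.
Then $\log w$ is integrable, and $D$ is finite at all three. Put
$y=\Bs\omega^-$ and $f=\log(\omega/v)$.

\emph{Population step.} We first recall the contraction argument of
\citet{vdlk2026fore}. With $q=d(\nu P_\pi)/d\nu$, the transition part of
$\Bs g$ is $\gamma q\,\E[g(X)\mid X^+=\cdot\,]$. The function $\varphi$ is
jointly convex, homogeneous of degree one, and zero on the diagonal. Since
$w=\Bs w$, Jensen's inequality gives
$\varphi(y,w)\le\gamma q\,\E[\varphi(\omega^-,w)(X)\mid X^+=\cdot\,]$, and so
$D(y)\le\gamma D(\omega^-)$. Next, expanding both sides verifies the identity
\[
  \varphi(\omega,w)+\varphi(y,w\omega/v)
  =\varphi(y,w)+\frac\omega v\,\varphi(v,w)+(\omega-y)f .
\]
Dropping the nonnegative second term and integrating, we obtain
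\begin{equation}
\label{eq:klstep}
  D(\omega)\le\gamma D(\omega^-)+R^2D(v)+\xi,
  \qquad
  \xi=a_\omega(f)-b_{\omega^-}(f).
\end{equation}

\emph{Sampling error.} At the minimizer $\widehat h$ that defines $\omega$, the
derivative of the objective in the direction $h-\widehat h$ is nonnegative.
This direction is $-f$ plus a constant, and $\widehat a_\omega$ and
$\widehat b_{\omega^-}$ both have mass one. Hence
$\widehat a_\omega(f)\le\widehat b_{\omega^-}(f)$, and
\[
  \xi\le|(a_\omega-\widehat a_\omega)(f)|
       +|(\widehat b_{\omega^-}-b_{\omega^-})(f)| .
\]
We have $|f|\le2\log R\le2R$, and $\log\omega$ and $\log v$ each increase by at
most $\log R$ across the cells. So Lemma~\ref{lem:levels} applies to $f$ with
$V=4R$. Put
\[
  G=(1+K_{\rm sm})L,
  \qquad
  z(t)=\sqrt{\nu(|f|>t)}+2\rho+\eta_{\ell(t)} .
\]
If $A$ is $\{f>t\}$ or $\{f<-t\}$, then $a_\omega(A)\le R\nu(A)$, and
Lemma~\ref{lem:tail} gives
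$b_{\omega^-}(A)\le Rb_1(A)\le RG\{\nu(A)+3\rho^2\}$. As in the preceding
proof, Lemma~\ref{lem:dev} shows that each differs from its empirical version
by at most $2R\sqrt G\,\eta_{\ell(t)}z(t)$. Writing
$f=\int_0^{2R}(\one\{f>t\}-\one\{f<-t\})\,dt$ and applying Cauchy--Schwarz,
\[
  \xi\le8R\sqrt G
  \Bigl(\int_0^{2R}\frac{\eta_{\ell(t)}^2\,dt}{t+2R\rho}\Bigr)^{1/2}
  \Bigl(\int_0^{2R}(t+2R\rho)z(t)^2\,dt\Bigr)^{1/2}
  \lesssim R\sqrt{GL}\,s\,(\|f\|_2+Rs).
\]
The last step uses \eqref{eq:integrals} for the first integral. For the second
it uses $\int(t+2R\rho)\nu(|f|>t)\,dt\le(\|f\|_2+R\rho)^2$ and
$\int_0^{2R}\eta_{\ell(t)}^2\,dt\lesssim R(L+u)/N\lesssim Rs^2$.

\emph{Recursion.} Since $\omega,v\ge1/R$, we have
$|f|\le2\sqrt R\,|\sqrt\omega-\sqrt v|$. The inequality
$\log\lambda\ge1-1/\lambda$ at $\lambda=\sqrt{x/w}$ gives
$(\sqrt x-\sqrt w)^2\le\varphi(x,w)$. Hence
$\|f\|_2^2\le8R\{D(\omega)+D(v)\}$, and the arithmetic--geometric mean
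inequality yields
\[
  \xi\le\frac{1-\gamma}2\{D(\omega)+D(v)\}+\mathcal E,
  \qquad
  \mathcal E=\frac{CR^3GLs^2}{1-\gamma}.
\]
Let $c=(1+\gamma)/2$, so that $c\ge1/2$ and $\gamma\le c^2$. Substituting in
\eqref{eq:klstep} and rearranging,
\[
  D(\omega)\le cD(\omega^-)+3R^2D(v)+2\mathcal E .
\]
Take the infimum over $v$ and iterate from
$\widehat\omega_{\rm KL}^{(0)}\equiv1$. Since $\sum_{k\ge0}c^k=2/(1-\gamma)$,
the theorem follows.
\end{proof}

\end{document}
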